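# When Optimal Noise Reveals the Bias It Masks: Statistical Privacy with Endogenous Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the electricity market model of Le Cadre, Datar, Guckert and Altman, End Users (EUs) protect their nominal demand by adding a bias and a Gaussian noise to their readings. They pay for the Kullback-Leibler divergence between biased and unbiased readings, and a Data Aggregator (DA) penalizes inaccuracy. We ask what remains private when the EUs also choose the shape of the noise. Under the DA's quadratic contract, we prove that every best response with a nonzero bias uses a discrete noise whose tails encode that bias. An observer who knows no cost parameter, only a bound on the bias, recovers it exactly from independent repeated readings, with exponentially small error probability. We then consider all convex non-affine penalties, without variance constraints. No noise distribution is optimal for two biases of opposite signs, or for three biases. Optimality for two biases forces the penalty to grow, along a sequence, like a tower of exponentials, and we construct a penalty for which this happens. Finally, in the limit of steep quadratic contracts, the regrets of sharing one noise among several nonzero biases obey Kraft's inequality, which is tight for equal information costs.

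**Index Terms** — Statistical Privacy, Strategic Data Sources, Optimal Noise, Identifiability, Contract Design.

## I. INTRODUCTION

An End User (EU) who must report sensitive data can distort it in two ways: by a deterministic bias and by a random noise. Noise averages out when reports are repeated, so lasting protection has to come from the bias. The role of the noise is then to make the bias hard to detect. But a selfish EU tunes its noise to its bias, and the noise may therefore carry information about what it is meant to hide.

### A. Problem Statement

Le Cadre et al. [1] study this trade-off in a peer-to-peer electricity market. An EU with nominal demand $\theta$ reports $\tilde\theta=\theta+b+\varepsilon$ to a Data Aggregator (DA), which broadcasts the reading. The EU selects the bias $b$ and the variance $V$ of $\varepsilon$, while the distribution is assumed Gaussian [1, Asm. 4]. It pays $cb^2/(2V)$ for the information released and loses $kV$ in contract payment.

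The best variance is $|b|\sqrt{c/(2k)}$. Hence the noise never shows the sign of $b$, and if $c$ is private, a given noise is compatible with every nonzero bias.

The EU samples its noise locally, however, and has no reason to keep it Gaussian. We ask: *if the EU chooses the whole distribution of its noise, can two different biases still lead to the same noise, and can the DA design a contract under which they do?*

### B. Main Contributions

i) For every convex non-affine penalty, we show that the likelihood ratio of an optimal noise solves a nonlinear recursion, and we identify the solution that optimality selects (Prop. 1).

ii) Under the quadratic contract of [1], every best response with $b\ne0$ is carried by finitely many cosets of $b\mathbb Z$, and $\theta$ is an explicit, parameter-free functional of the distribution of the reading (Thm. 1). This covers the three solution concepts of [1]. Given a bound on $|b|$, an algorithm finds $b$ exactly from i.i.d. readings, with exponentially small error probability (Thm. 4).

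iii) Our main result concerns all convex non-affine penalties, without variance constraints (Thm. 2). A noise is optimal for at most two biases. If it is optimal for two, they have the same sign, and along a sequence the penalty of an error $z$ is a tower of exponentials of height about $z/b$, where $b$ is the bias of larger modulus. This exception does occur (Prop. 3).

iv) In the limit of steep quadratic contracts, we also treat suboptimal noise. A regret of less than one bit still reveals a nonzero bias, and this threshold is sharp (Thm. 3).

### C. Reviewed Literature

The bias-and-variance model comes from [1], [2]. In other models of strategic data sources, the agents choose a precision or a privacy level [3]–[5]. In all these works, the strategic choice of noise is a scalar.

Noise shapes have been optimized from a designer's viewpoint, for Fisher information [6], for the Kullback-Leibler (KL) divergence [7], and for Rényi divergences [8]. In [7], [8], one noise must cover all shifts in an interval, so it does not depend on private data.

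Technically, the closest work is that of Shamai and Verdú [9]. For several performance measures of binary-input channels, they show that a mixture of two lattice distributions is least favorable under a power constraint. The reduction to lattices used below is their idea. Nishiyama and Sason [10] minimize the KL divergence under mean and variance constraints, without requiring the two distributions to be translates. The lower bound on the optimal value in Thm. 3 can also be deduced from their result. To our knowledge, the inverse problem of recovering the shift from an optimal noise has not been studied.

It is known that data-dependent noise levels [11] and minimal anonymizations [12] can leak information. In signaling games, costly lies can be inverted in a separating equilibrium when the sender's costs are known [13], whereas private costs typically prevent full inversion [14]. Here the bias is recovered although the costs are private, because the EU chooses a whole distribution.

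Sec. II sets up the game and Sec. III analyzes best responses. Sec. IV studies the DA's contract. The algorithm is given in Sec. V and analyzed in Sec. VI. Sec. VII concludes.

### Notations

$\mathcal P_1$ is the set of probability laws on $\mathbb R$ with a finite mean, and $\mathcal P_0$ is the subset of centered laws. If $\varepsilon\sim P$, then $V(P)$ is its variance and $P_b$ is the law of $\varepsilon+b$. We set $I(P,b)=D(P_b\|P)$, where $D$ is the KL divergence in nats. Reversing the arguments of $D$ only changes $b$ into $-b$. We use freely the convexity, weak lower semicontinuity, chain rule and data processing inequality of $D$. Towers are defined by $\tau_0=1$ and $\tau_{j+1}=e^{\tau_j}$, and $\log^*y=\min\{j\ge0: y\le\tau_j\}$.

## II. A GAME WITH ENDOGENOUS NOISE DISTRIBUTIONS

### A. Description of the Agents

We keep the model of [1] and remove only the Gaussian assumption. EU $n$ chooses:

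- its demand and generation $\mathbf x_n$ in a compact box;
- a bias $b_n$ with $b_n^2\le\alpha_n$;
- a law $P_n\in\mathcal P_0$ with $\underline V_n\le V(P_n)\le\overline V_n$, where $0<\overline V_n<\infty$.

It reports $\tilde\theta_n=\theta_n+b_n+\varepsilon_n$, the noises $\varepsilon_n\sim P_n$ being independent. The DA forms an affine estimate $\mathbf x_n^a=\mathbf A_n\tilde{\boldsymbol\theta}+\mathbf C_n$ and pays $\gamma_n-\beta_n\|\mathbf x_n-\mathbf x^a_n\|^2$. The expected cost of EU $n$ is

$$\phi_n(\mathbf x,\theta_n)+c_nI(P_n,b_n)-\gamma_n+\beta_n\|\mathbf x_n-\mathbb E\,\mathbf x_n^a\|^2+\sum_m k_{nm}V(P_m).\tag{1}$$

The continuous market cost $\phi_n$ is an individual term plus an imbalance penalty common to all EUs. The coefficient $k_{nm}$ is $\beta_n$ times the squared norm of column $m$ of $\mathbf A_n$. We assume $c_n>0$ and $k_{nn}>0$. For Gaussian noise, $I(P_n,b_n)=b_n^2/(2V(P_n))$, as in [1].

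We consider the solution concepts of [1], in pure strategies. In a Nash Equilibrium (NE), each EU minimizes (1) given the others' strategies. In a Performatively Stable Equilibrium (PSE) [15], it does so with the last sum frozen at its equilibrium value. In a Stackelberg Equilibrium (SE), $\mathbf x$ is chosen first, and the pairs $(b_n,P_n)$ are then mutual best responses.

### B. Efficient and Optimal Noise

**Definition 1:** A law $P\in\mathcal P_0$ of finite variance is *efficient for $b$* if $I(P,b)$ is finite and minimal among centered laws of the same variance. Given a convex penalty $w:\mathbb R\to\mathbb R$ and $c>0$, a law $P\in\mathcal P_0$ is *$(b,c)$-optimal* if

$$J(P)=cI(P,b)+\int w\,dP$$

is finite and minimal over $\mathcal P_0$.

**Lemma 1:** In every NE, PSE and SE, $P_n$ is efficient for $b_n$. A law that is efficient for $b\neq0$ is $(b,1)$-optimal for $w(z)=\lambda z^2$, for some $\lambda>0$.

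*Proof:* A best response has finite cost, since $b_n=0$ is feasible. Replacing $P_n$ by a centered law of the same variance changes only the information term in (1). This gives the first claim.

Let $d(V)$ be the infimum of $I(\cdot,b)$ over centered laws of variance $V>0$. The function $d$ is convex, and $0\le d(V)\le b^2/(2V)$. If $P$ is efficient, then $V(P)>0$, and $d(V(P))=I(P,b)>0$ because $P_b\neq P$. Since $d$ tends to $0$ at infinity, any subgradient $-\lambda$ of $d$ at $V(P)$ is negative. Then $P$ minimizes $I(\cdot,b)+\lambda V(\cdot)$. ■

**Remark 2.1:** Our results concern every best response, and we do not claim that equilibria always exist. A NE does exist when each $\mathbf x_n^a$ uses only $\tilde\theta_n$, since the game then has a potential. To minimize it, drop the lower variance bounds and replace $V(P_n)$ by $\max\{V(P_n),\underline V_n\}$. This gives a lower semicontinuous function on a compact set. Adding independent noise to a minimizer restores the bounds without increasing $I$.

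Nonzero biases also occur. A Gaussian deviation shows that $b_n=0$ is not a best response if the slope of the fourth term of (1) at $b_n=0$ exceeds $\sqrt{2c_nk_{nn}}$ in modulus.

## III. BEST-RESPONSE ANALYSIS

We drop the index $n$. The reflection $z\mapsto-z$ transfers every statement about $b>0$ to $b<0$.

### A. Optimality Conditions

Let $b>0$, and let $W$ be convex with $W(z)\to\infty$ as $|z|\to\infty$. Fix $R>0$ such that $W\ge3$ on $\{|z|\ge R\}$ and $W$ is nondecreasing on $[R,\infty)$. For $z\ge R$, set $F_0=0$ and $F_{i+1}(z)=\log(W(z)+F_i(z+b))$. These functions increase to the continued logarithm

$$F(z)=\log\big(W(z)+\log\big(W(z+b)+\log(W(z+2b)+\cdots)\big)\big).$$

The function $F$ is nondecreasing, possibly infinite, and satisfies $e^{F(z)}=W(z)+F(z+b)$. Induction on $i$ gives a comparison principle: if $z_j=z_0+jb$ with $z_0\ge R$, then

$$s_j\ge0\ \text{ and }\ e^{s_j}\ge W(z_j)+s_{j+1}\ \ \forall j\ge0\quad\Longrightarrow\quad F(z_j)\le s_j\ \ \forall j\geq 0.\tag{2}$$

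**Proposition 1:** Let $w$ be convex and non-affine, let $b>0$, and let $P$ be $(b,c)$-optimal. Then $P$ and $P_b$ are equivalent, and the support of $P$ is unbounded on both sides. There is a function $W$ as above, with $cW-w$ affine and $F$ finite, such that $f=\log(dP_b/dP)$ satisfies, for $P$-almost every $z$,

$$e^{f(z)}=W(z)+f(z+b),\tag{3}$$

$$-W(z)<f(z+b)<1-W(z)\quad\text{if } z\le-R,\tag{4}$$

$$f(z)=F(z)>\log W(z)\quad\text{if } z\ge R.\tag{5}$$

*Proof: Step 1 (multiplier).* Let $v(m)$ be the infimum of $J$ over laws of mean $m$. It is convex, and $v\ge w$ by Jensen's inequality.

Since $I(P,b)<\infty$, $P$ is not a point mass. Let $\psi=\mathbf 1_{(0,\infty)}-P((0,\infty))$. For $|t|\le1/2$, the law $(1+t\psi)P$ has finite cost, because its density with respect to $P$ lies in $[1/2,3/2]$. Its mean is $t\int_{z>0}z\,dP$. So $v$ is finite near $0$ and has a subgradient $\mu$ there. With $W(z)=1+(w(z)-\mu z-J(P))/c$, we get

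$$\mathcal L(Q):=I(Q,b)+\int(W-1)\,dQ\ \ge\ 0=\mathcal L(P),\qquad\forall Q\in\mathcal P_1.\tag{6}$$

*Step 2 (cosets).* Let $\nu$ be the law of $\varepsilon$ modulo $b$, and let $P^u$ be the conditional law of $\varepsilon$ on $u+b\mathbb Z$. The shift by $b$ preserves $\nu$, so the chain rule gives $\mathcal L(P)=\int\mathcal L(P^u)\,\nu(du)$. By (6), $\mathcal L(P^u)=0$ for $\nu$-almost every $u$.

Fix such a $u$, and write $z_j=u+jb$, $W_j=W(z_j)$ and $p_j=P^u(\{z_j\})$. By homogeneity, $p$ minimizes

$$\mathcal L(q)=\sum_jq_j\Big(\log\frac{q_j}{q_{j+1}}+W_j-1\Big)$$

over all nonnegative sequences with $\sum(1+|j|)q_j<\infty$.

Finiteness of $\mathcal L(p)$ shows that $p_j>0$ implies $p_{j+1}>0$. If $p_j=0<p_{j+1}$, raising $p_j$ to a small $t$ changes $\mathcal L$ by $t\log t+O(t)<0$. Hence all $p_j$ are positive, which proves the first two claims. Moreover $f_j:=f(z_j)=\log(p_{j-1}/p_j)$, and the equation $\partial\mathcal L/\partial q_j=0$ is (3).

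*Step 3 (tails).* The convex function $W$ is not constant. If it were monotone, it would be strictly monotone on a half-line, which has positive $P$-mass. A translation of $P$ would then make $\mathcal L$ negative. So $W(z)\to\infty$ as $|z|\to\infty$.

If $z_j\ge R$ and $f_j\le0$, then (3) gives $f_i<0$ for all $i>j$, and $p$ is not summable. Thus $f_j>0$ whenever $z_j\ge R$, and (2) gives $F(z_j)\le f_j$. Being monotone, $F$ is finite on $[R,\infty)$.

Similarly, if $z_j\le-R$ and $f_{j+1}\ge0$, then $f_i>0$ for all $i\le j$, which again contradicts summability. So $f_j<0$ whenever $z_j\le-R$, and (3) yields (4).

*Step 4 (selection).* Fix $m$ with $z_m\ge R$. Let $q_j=p_j$ for $j<m$, and $q_j=q_{j-1}e^{-F(z_j)}$ for $j\ge m$. This sequence decays at least geometrically to the right.

For $j\ge m$, the $j$-th term of $\mathcal L(q)$ equals $q_j(e^{F(z_j)}-1)=q_{j-1}-q_j$, so these terms sum to $p_{m-1}$. By (3), the same holds for $p$. Therefore

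$$0\le\mathcal L(q)-\mathcal L(p)=p_{m-1}\big(F(z_m)-f_m\big).$$

Together with Step 3, this proves (5). ■

For $\mathcal N(0,V)$ we have $f(z)=(bz-b^2/2)/V$. By (3), Gaussian noise can thus be optimal only if $w(z)=c\,e^{(bz-b^2/2)/V}$ up to an affine term. Such a contract would have to be tailored to the private bias.

The following converse is proved in the Appendix.

**Proposition 2:** Let $W$ be convex and tend to infinity at both ends, and let $b>0$. Let $p$ be a law on $u+b\mathbb Z$ with positive masses, whose ratios satisfy (3) and (5). Then $\mathcal L(p)=0\le\mathcal L(q)$ for every $q\in\mathcal P_1$ carried by $u+b\mathbb Z$.

### B. Equilibrium Analysis

**Theorem 1:** Let $P$ be efficient for $b\ne0$, let $\tilde\theta=\theta+b+\varepsilon$ with $\varepsilon\sim P$, and set $q(y)=\Pr(\tilde\theta=y)$. Then $\tilde\theta$ is discrete, and $S=\{y:q(y)>0\}$ is a finite union of cosets of $b\mathbb Z$. There is $\kappa>0$ such that, for $y\in S$,

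$$-\log q(y)\sim\begin{cases}2(y/b)\log|y|,& y/b\to+\infty,\\ \kappa|y|^3,& y/b\to-\infty.\end{cases}\tag{7}$$

Consequently, with limits taken along $S$,

$$\theta=\mathbb E\tilde\theta+\lim_{y\to+\infty}\frac{2y\log|y|}{\log q(y)}+\lim_{y\to-\infty}\frac{2y\log|y|}{\log q(y)}.\tag{8}$$

*Proof:* By Lem. 1, Prop. 1 applies with a quadratic $W$. After an affine change of variable, $b=1$ and $W(z)=\lambda z^2+w_0$ with $\lambda>0$. We build two holomorphic solutions of (3), one from each end of the line, and show that $P$ lives where they agree.

*Right solution.* Let $\Omega$ be the set of $z\in\mathbb C$ at distance more than $M$ from $(-\infty,0]$, so that $\Omega+1\subset\Omega$. With principal logarithms, consider the map

$$\eta\mapsto\log\Big(1+\frac{w_0+\log\lambda+2\log(z+1)+\eta(z+1)}{\lambda z^2}\Big)$$

on holomorphic functions on $\Omega$ bounded by $1$. For large $M$, the fraction has modulus at most $1/2$, and the map is a contraction of this set. Its fixed point gives a solution $f_+(z)=\log\lambda+2\log z+\eta(z)$ of (3), which is real on $(M,\infty)$.

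*Left solution.* Take $M'$ so large that $\operatorname{Re}W(z-2)\ge3$ on the half-strip $\{|\operatorname{Im}z|<3M,\ \operatorname{Re}z<-M'\}$. There, the map $\zeta\mapsto\exp(\zeta(z-1)-W(z-2))$ is a contraction of the holomorphic functions bounded by $1$. Its fixed point gives a solution $f_-(z)=\zeta(z)-W(z-1)$ of (3), real on the real axis. The identity $f_-(z+1)=e^{f_-(z)}-W(z)$ extends it to the strip $\{|\operatorname{Im}z|<3M\}$.

*Matching.* Consider a coset $(z_j)$ on which (3)–(5) hold.

Let $\delta_j=|f_j-f_+(z_j)|$. For large $j$, (2) and (5) give $1\le f_j\le f_+(z_j)=O(\log j)$, while (3) gives $\delta_{j+1}\ge2\delta_j$. So $\delta_j=0$ for large $j$, and then, by (3), whenever $z_j>M$.

Let $\delta'_j=|f_j-f_-(z_j)|$. As $j\to-\infty$, $\delta_j'$ is bounded by (4). Both functions are eventually below $-1$, so $\delta'_{j+1}\le\delta'_j/2$ there. Hence $\delta'_j=0$ near $-\infty$, and then for all $j$.

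The coset therefore meets $[M+1,M+2]$ in a zero of $f_+-f_-$. This function is holomorphic on the connected set $\Omega\cap\{|\operatorname{Im}z|<3M\}$. It is not identically zero: as $\operatorname{Re}z\to-\infty$ on the line $\operatorname{Im}z=2M$, we have $f_+=O(\log|z|)$ but $f_-\sim-\lambda z^2$. So it has finitely many zeros in $[M+1,M+2]$, and finitely many cosets carry $P$.

On each of them, $f_j\sim2\log j$ and $f_{-j}\sim-\lambda j^2$ as $j\to\infty$. Summing gives $-\log p_j\sim2j\log j$ and $-\log p_{-j}\sim\lambda j^3/3$, which is (7). In (8), one limit is therefore $-b$ and the other is $0$. ■

**Corollary 1:** In every NE, PSE and SE, the nominal demand of each EU with a nonzero bias is given by (8). If $\underline V_n=0$, then in a NE or SE an unbiased EU reports $\theta_n$ without noise, so the law of $\tilde\theta_n$ always determines $\theta_n$.

*Proof:* Combine Lem. 1 and Thm. 1. If $b_n=0$, then (1) depends on $P_n$ only through $k_{nn}V(P_n)$. ■

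The value $\underline V_n=0$ is the one used in the simulations of [1]. If $\underline V_n>0$, or in a PSE, an unbiased EU may imitate a biased one. The law of the reading then leaves at most two candidates for $\theta_n$: its mean and (8).

## IV. THE DATA AGGREGATOR'S CONTRACT

### A. General Convex Contracts

Could another contract restore privacy? Replace the squared error in the payment by any convex loss, and drop the variance bounds. Let $w(z)$ be the expected loss of EU $n$ given $\varepsilon_n=z$, which we assume finite and non-affine.

The function $w$ is convex. It depends only on $\mathbf x_n$, on the mean reading $\theta_n+b_n$, and on the laws of the other readings. Two EUs with different nominal demands and the same observable behavior thus face the same $w$. If both best respond, they use one law that is optimal for two different biases.

**Theorem 2:** Let $w:\mathbb R\to\mathbb R$ be convex and non-affine. Suppose that $P$ is both $(b,c)$-optimal and $(a,c')$-optimal, where $a\ne b$ and $|a|\le|b|$. Then:

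1. $ab>0$;
2. $\displaystyle\limsup_{t\to\infty}\frac{\log^*w(tb)}{t}=1$;
3. if $w(-tb)/t\to\infty$ as $t\to\infty$, then $c<c'$.

In particular, no law is optimal for three different biases, whatever the information costs.

*Proof:* By reflection, let $b>0$. If $a=0$, then $\int w\,dP=w(0)$, so $w$ coincides with a supporting line on the support of $P$. That support is unbounded on both sides, so $w$ would be affine. Hence $a\neq0$.

*Step 1 (a monotone quantity).* Let $W,F,f$ be given by Prop. 1 for $(b,c)$, and let $W'$ be given by it, or its reflection, for $(a,c')$. Take $R$ large enough for both. The functions $W$ and $W'$ grow at least linearly, and $cW-c'W'$ is affine. Hence $W\le C_0W'$ on $[R,\infty)$ for some $C_0$.

Set $d=|a|$ and $g=\log(dP_d/dP)$. All translates of $P$ by the countable group $b\mathbb Z+d\mathbb Z$ are equivalent. Computing $dP_{b+d}/dP$ in two ways gives, almost everywhere,

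$$f(z)+g(z-b)=g(z)+f(z-d).\tag{9}$$

We may fix a coset $\Lambda$ of this group at every point of which (9) and the conclusions of Prop. 1 for both problems hold. Let $h=f-g$. For $z\in\Lambda$ with $z\ge R$, (9) and (5) give

$$h(z+b)-h(z)=F(z+b-d)-F(z)\ge0.\tag{10}$$

Along a progression $z_j=z_0+jb$ in $\Lambda\cap[R,\infty)$, we write $f_j=f(z_j)$ and $W_j=W(z_j)$. By (5), $f_j\to\infty$.

*Step 2 (opposite signs).* Suppose $a=-d$. Then $\log(dP_a/dP)(z+a)=-g(z)$, so the reflection of (4) gives $g(z)>W'(z)-1$ for $z\ge R$. By (10), $f_j\ge g(z_j)+h(z_0)$. Hence there is $C$ with $W_j\le Cf_j$ for all large $j$.

Set $s_j=2f_{j-1}$. By (3), for large $j$,

$$e^{s_j}=(W_{j-1}+f_j)^2\ge(C+2)f_j\ge W_j+s_{j+1}.$$

By (2) and (5), $f_j\le2f_{j-1}$ for large $j$. Then $e^{f_j}=W_j+f_{j+1}\le(C+2)f_j$, which contradicts $f_j\to\infty$. This proves 1).

*Step 3 (a tower appears).* Now $0<a<b$. Let $\delta=b-a$ and $m=\lceil b/\delta\rceil$, and fix $y\in\Lambda$ with $y\ge R$. Summing (10) gives

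$$\sum_{i=0}^{m-1}\big[h(y+i\delta+Nb)-h(y+i\delta)\big]=\sum_{j=0}^{N-1}\big[F(y+jb+m\delta)-F(y+jb)\big]\ge F(y+Nb)-F(y).$$

The right side tends to infinity with $N$, and each term on the left is nondecreasing in $N$. So $h(z_j)\to\infty$ along one of these $m$ progressions.

Along it, (5) for the bias $a$ gives $e^{f_j}\ge e^{h(z_j)}W'(z_j)\ge2W_j$ for large $j$. By (3), $f_{j+1}\ge e^{f_j}/2$. Shift the index so that this holds for all $j\ge0$ and $f_0\ge3$. Since $e^{x}/2\ge2e^{x/2}$ for $x\ge3$, induction gives $f_j\ge2\tau_j$.

Suppose that $W_j\le\tau_j$ for all large $j$. Then $s_j=2\tau_{j-1}$ eventually satisfies $e^{s_j}=\tau_j^2\ge3\tau_j\ge W_j+s_{j+1}$. By (2) and (5), $f_j\le2\tau_{j-1}$, a contradiction. So $W_j>\tau_j$ infinitely often.

Conversely, (3) gives $f_{j+1}\le e^{f_j}$ and $W_j\le e^{f_j}$, so $\log^*W_j\le j+O(1)$. As $W$ is nondecreasing on $[R,\infty)$, we obtain $\limsup_{z\to\infty}\log^*W(z)/z=1/b$. For large $z$ and some $C$, we have $w(z)\le CW(z)$ and $W(z)\le C\max\{w(z),z\}$. Hence $w$ has the same limit superior, which proves 2).

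*Step 4 (information costs).* Apply (9) at $z=y+a+b$, and let $y\to-\infty$ in $\Lambda$. By (4) for both biases, $W(y)-W(y+a)=W'(y)-W'(y+b)+O(1)$, that is,

$$\frac{w(y)-w(y+b)}{c'}-\frac{w(y)-w(y+a)}{c}=O(1).$$

Under the hypothesis of 3), the slope of $w$ tends to $-\infty$ at $-\infty$. If $c'\le c$, the left side is then eventually at least $(w(y+a)-w(y+b))/c$, which tends to infinity. This proves 3).

Finally, three biases sharing an optimal law would have the same sign, say $0<b_1<b_2<b_3$. By 2), $\limsup_{z\to\infty}\log^*w(z)/z$ would equal both $1/b_2$ and $1/b_3$. ■

**Corollary 2:** For a convex non-affine $w$, an optimal noise determines the bias in each of the following cases:

- $\log^*w(z)=o(|z|)$, even if $c$ is unknown. This includes every penalty bounded by a fixed number of iterated exponentials.
- $w$ is even and $c$ is known, whatever the growth of $w$.

*Proof:* Suppose two biases share an optimal law. The first case contradicts 2). In the second, 2), convexity and symmetry make $w$ superlinear at both ends, and 3) contradicts $c=c'$. ■

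The exception left by Thm. 2 cannot be removed. The construction is in the Appendix.

**Proposition 3:** There are a convex superlinear penalty $w$ and a law $P$ that is both $(1,3)$-optimal and $(2,2)$-optimal.

### B. Balancing Cost and Privacy

An EU may accept a suboptimal noise in order to remain ambiguous. We compute the price of doing so for $w(z)=kz^2$ as $k\to\infty$, again without variance bounds. Define the optimal value and the regret, in nats, by

$$\Phi_k(b,c)=\inf_{P\in\mathcal P_0}\Big\{I(P,b)+\frac kcV(P)\Big\},\qquad r_k(P;b,c)=I(P,b)+\frac kcV(P)-\Phi_k(b,c).$$

**Theorem 3:** Let $P^k\in\mathcal P_0$ have positive finite variances, and set $\pi^k(dz)=z^2P^k(dz)/V(P^k)$. As $k\to\infty$:

1. For fixed $b\ne0$ and $c>0$, we have $\Phi_k(b,c)=1+\log(kb^2/c)+o(1)$, and every open interval $B\ni b$ satisfies
$$\pi^k(B)\ge e^{-r_k(P^k;b,c)}-o(1).$$
In particular, if $\limsup r_k(P^k;b,c)<\log2$, the medians of $\pi^k$ converge to $b$.
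2. For fixed distinct nonzero $b_1,\dots,b_m$ and fixed $c_i>0$, Kraft's inequality holds:
$$\limsup\sum_ie^{-r_k(P^k;b_i,c_i)}\le1.$$
3. If the $c_i$ are equal, then for every positive probability vector $(\omega_i)$ there are laws $P^k$ whose $m$ regrets tend to $\log(1/\omega_i)$.

*Proof:* If $N$ is Poisson with mean $\mu$, the law $P$ of $b(N-\mu)$ has variance $b^2\mu$, and by Jensen's inequality

$$I(P,b)=\mathbb E\log\frac{N+1}{\mu}\le\log(1+1/\mu).\tag{11}$$

Set $\lambda=kb^2/c$ and take $\mu=1/\lambda$. This gives $\Phi_k\le1+\log(1+\lambda)$. Write $I=I(P^k,b)$ and $V=V(P^k)$, so that

$$\tilde r:=I+kV/c-1-\log(1+\lambda)\le r_k(P^k;b,c).$$

We claim that $\pi^k(B)\ge e^{-\tilde r}-o(1)$. It suffices to consider sequences along which $\tilde r$ is bounded above. Then $I=O(\log k)$ and $V=O(k^{-1}\log k)$.

Take $0<\delta<|b|$ with $[b-\delta,b+\delta]\subset B$. Let $q$ be the $P^k$-mass of this interval, and let $u=P^k([-\delta,\delta])$. By Chebyshev's inequality, $u=1-O(k^{-1}\log k)$. Data processing gives $I\ge u\log(u/q)+(1-u)\log(1-u)$, hence $\log(1/q)\le I+o(1)$. Using $e^{1-s}\le1/s$ with $s=kV/c$,

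$$e^{-\tilde r}=e^{-I}(1+\lambda)e^{1-kV/c}\le(1+o(1))\frac{qb^2}{V}\le(1+o(1))\frac{b^2}{(|b|-\delta)^2}\,\pi^k(B).$$

Letting $\delta\to0$ proves the claim. It also shows that $\liminf\tilde r\ge0$ for every choice of $P^k$, which gives the expansion of $\Phi_k$. This proves 1). Taking disjoint intervals around the $b_i$ gives 2).

For 3), let $P^k$ be the law of $\sum_ib_i(N_i-\mu_i)$, where the $N_i$ are independent Poisson variables with means $\mu_i=c\omega_i/(kb_i^2)$. Then $kV(P^k)/c=1$. By data processing and (11), $I(P^k,b_i)\le\log(1+1/\mu_i)$. So the $i$-th regret is at most $\log(1/\omega_i)+o(1)$, and 2) forces convergence. ■

Under a steep contract, hiding evenly among $m$ biases therefore costs an EU an extra $c\log m$. The cost $c\Phi_k$ of masking a bias grows only like $c\log k$, compared with $|b|\sqrt{2ck}$ for Gaussian noise.

## V. ALGORITHM

We return to the quadratic contract. Formula (8) involves rare events, so we test the recursion (3) directly. For a mass function $q$, a point $y$ and a step $s\ne0$, set

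$$q_j=q(y+js),\qquad\rho_j=\frac{q_{j-1}}{q_j}-\log\frac{q_j}{q_{j+1}},$$

$$\Psi(q;y,s)=\sum_{j\in\mathbb Z}2^{-|j|}\min\big\{1,\ |\rho_{j+3}-3\rho_{j+2}+3\rho_{j+1}-\rho_j|\big\}.$$

The minimum is taken to be $1$ if one of $q_{j-1},\dots,q_{j+4}$ vanishes. For an empirical mass function, only finitely many terms need to be computed.

---

**Algorithm 1** Bias Recovery

1. Given readings $\tilde\theta^1,\dots,\tilde\theta^T$ and a bound $\alpha\ge b^2$, compute the empirical mass function $\hat q$ and a most frequent reading $\hat y$.
2. Among the differences $s=\tilde\theta^t-\hat y$ with $0<s^2\le\alpha$, let $\check b$ minimize $\Psi(\hat q;\hat y,s)$. If there is no such difference, set $\check b=0$.
3. Return $\check b$ and $\check\theta=\frac1T\sum_t\tilde\theta^t-\check b$.

---

The algorithm uses neither the contract nor the EU's cost parameters. Any EU that receives the broadcast readings can run it.

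## VI. CONVERGENCE ANALYSIS

### A. Preliminary Result

**Lemma 2:** In the setting of Thm. 1, let $y\in S$ and $s\neq0$. Then $\Psi(q;y,s)=0$ if and only if $s=b$.

*Proof:* $\Psi$ vanishes exactly when all $q_j$ are positive and $\rho_j$ is a polynomial in $j$ of degree at most two. For $s=b$, this follows from (3).

Conversely, suppose that it holds, and set $g_j=\log(q_{j-1}/q_j)$, so that $e^{g_j}=\rho_j+g_{j+1}$. By (7), $g_j=O(|j|^3)$, and the recursion gives $g_j\le3\log j+O(1)$ as $j\to\infty$. Thus $-\log q_j=O(j\log j)$. By (7), this forces $s/b>0$. It also gives $g_j=O(j\log j)$ as $j\to\infty$.

Next, $-g_{i+1}<\rho_i$ yields $-\log q_{-j}\le-\log q_0+\sum_{i=-j}^{-1}\rho_i$. The left side grows cubically by (7), so $\rho$ has degree two and a positive leading coefficient. Hence $e^{g_j}\sim\rho_j$ and $-\log q_j\sim2j\log j$ as $j\to\infty$. Comparing with (7) gives $s=b$. ■

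### B. Convergence Proof

**Theorem 4:** Suppose the readings are i.i.d., with a noise that is efficient for $b$, where $0<b^2\le\alpha$. There is $\eta>0$, depending on $b$, $\alpha$ and the noise law, such that

$$\Pr(\check b\ne b)\le2e^{-\eta^2T/2},\qquad\mathbb E(\check\theta-\theta)^2=\frac{V(P)}T+O(e^{-\eta^2T/4}).$$

*Proof:* The set $Y=\{y:q(y)\ge\frac12\max q\}$ is finite. By Thm. 1, so is the set of pairs $(y,s)$ with $y\in Y$, $y+s\in S$ and $0<s^2\le\alpha$.

For each such pair, $\Psi(\cdot\,;y,s)$ is continuous at $q$, in the supremum norm, among mass functions carried by $S$. Indeed, each term is either constant on that set or continuous at $q$, and the series converges uniformly.

By Lem. 2, there is thus $\eta>0$ such that, whenever $\|\hat q-q\|_\infty\le\eta$, we have $\hat y\in Y$, the value $\hat y+b$ has been observed, and $b$ is the unique minimizer in step 2.

The Dvoretzky-Kiefer-Wolfowitz-Massart inequality [16] states that the empirical distribution function deviates from the true one by more than $t$, in supremum norm, with probability at most $2e^{-2Tt^2}$. Taking $t=\eta/2$ gives the first bound. The second follows from $\check\theta-\theta=\frac1T\sum_t\varepsilon^t+(b-\check b)$, the bound $|b-\check b|\le2\sqrt\alpha$, and the Cauchy-Schwarz inequality. ■

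Asymptotically, the nominal demand is estimated as accurately as the sample mean would estimate it from unbiased readings. We give no lower bound on $\eta$, which may be very small.

## VII. CONCLUSION

The privacy that a bias provides in [1] depends on the Gaussian restriction. When EUs choose their noise freely under the same contract, every biased best response discloses the nominal demand through the law of the readings. Without variance constraints, no convex non-affine penalty lets more than two biases share an optimal noise, and even two require tower growth. A platform that wants the bias to remain private should therefore impose the shape of the noise, for instance in the metering interface.

We leave open whether an efficient noise can charge more than one coset, and how many readings are needed to recover the bias from a nearly efficient noise.

## APPENDIX

### A. Proofs

*Proof of Proposition 2:* We use the coset notation of Prop. 1. Step 3 of its proof derives (4) from (3) and summability alone, so (4) holds here.

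Far to the right, $p_jW_j\le p_je^{f_j}=p_{j-1}$. Far to the left, $p_jW_j\le p_{j+1}W_je^{1-W_j}\le p_{j+1}$. So $\sum p_j|W_j|<\infty$ and $p\in\mathcal P_1$. By (3), $\mathcal L(p)=\sum_j(p_{j-1}-p_j)=0$.

Now let $\mathcal L(q)<\infty$, so that $\sum q_j|W_j|<\infty$. Fix $m$ with $z_m\ge R$, and $N>m$. Define

$$s_j=f_j\ \ (j<m),\qquad s_j=F_{N-j}(z_j)\ \ (m\le j\le N),\qquad s_j=0\ \ (j>N).$$

This sequence is bounded above, and $|s_{j+1}|\le|W_j|+O(1)$. We may therefore sum the standard inequality $q_j\log(q_j/q_{j+1})\ge q_j(s_{j+1}+1)-q_{j+1}e^{s_{j+1}}$ to obtain

$$\mathcal L(q)\ge\sum_jq_j\big(W_j+s_{j+1}-e^{s_j}\big)\ge q_{m-1}\big(F_{N-m}(z_m)-f_m\big).$$

The second inequality holds because the bracket vanishes for $j<N$, $j\neq m-1$, and is positive for $j\ge N$. By (5), the right side tends to $0$ as $N\to\infty$. ■

*Proof of Proposition 3:* We construct a law $p$ on $\mathbb Z$ through its ratios $\ell_j=\log(p_{j-1}/p_j)$, which will satisfy

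$$\ell_{j+2}=20+\tfrac12\ell_{j+1}+e^{\ell_j}\big(e^{\ell_{j-1}}-\tfrac32\big),\qquad j\in\mathbb Z.\tag{12}$$

The log-likelihood ratios for the shifts $1$ and $2$ are $f^{(1)}_j=\ell_j$ and $f^{(2)}_j=\ell_j+\ell_{j-1}$. Define $W^{(i)}_j=e^{f^{(i)}_j}-f^{(i)}_{j+i}$, so that (3) holds for both shifts. Equation (12) says exactly that

$$W^{(2)}_j=\tfrac32W^{(1)}_j-20.\tag{13}$$

*Construction.* For $j\le1$, write $\ell_j=40-39\cdot2^{-j}+\eta_j$. Then (12) becomes

$$\eta_j=\tfrac12\eta_{j-1}+e^{\ell_{j-2}}\big(e^{\ell_{j-3}}-\tfrac32\big),\qquad j\le1.$$

On the ball $\sup_{j\le1}|\eta_j|\le10^{-3}$, both exponents are below $-37$. The right side is thus a contraction of this ball, and we take its fixed point.

Extend $\ell$ forward by (12). Since $(\ell_{-1},\ell_0,\ell_1)$ is within $10^{-3}$ of $(-38,1,20.5)$, we find $26<\ell_2<27$ and $e^{20}<\ell_3<e^{21}$. For all $j\ge2$,

$$20\le\ell_{j-1}\le\ell_j,\qquad3\ell_j\le\ell_{j+1}\le\tfrac12e^{\ell_j}.\tag{14}$$

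Indeed, (14) holds at $j=2$. If it holds at $j$, then (12) gives $2e^{\ell_j}\le\ell_{j+2}\le e^{2\ell_j}$, which implies it at $j+1$. As $\ell_j\to\pm\infty$ for $j\to\pm\infty$, these ratios define a law $p\in\mathcal P_1$.

*Convexity.* For $j\le-1$, $W_j^{(1)}$ is within $0.01$ of $39\cdot2^{-j-1}-40$. Also $-18<W^{(1)}_0<-17$ and $e^{20}<W^{(1)}_1<e^{21}$. For $j\ge2$, (14) gives $\frac12e^{\ell_j}\le W^{(1)}_j\le e^{\ell_j}$, and so $W^{(1)}_{j+1}\ge3W^{(1)}_j$ for all $j\ge1$.

Hence the increments of $W^{(1)}$ increase from $-\infty$ to $+\infty$. The piecewise linear interpolations of $W^{(1)}$ and $W^{(2)}$ are convex and superlinear, and $R=2$ is admissible for both.

*Selection.* Fix $i\in\{1,2\}$, and let $F^{(i)}$ be the continued logarithm of $W^{(i)}$ with step $i$. For $j\ge2$, set $\delta_j=f_j^{(i)}-F^{(i)}(j)$, which is nonnegative by (2). By (13) and (14), $F^{(i)}(j)\ge\log W_j^{(i)}\ge\ell_j-1$. This gives both

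$$\delta_{j+i}\le1+\ell_{j+1}\le e^{\ell_j}\qquad\text{and}\qquad\delta_{j+i}=e^{f^{(i)}_j}-e^{F^{(i)}(j)}\ge e^{\ell_j-1}\delta_j.$$

So $\delta_j\le e$ and $\delta_{j+i}\ge2\delta_j$ for all $j\ge2$. This forces $\delta_j=0$, which is (5).

*Optimality.* Let $\mathcal L^{(i)}$ be the functional in (6) for $W^{(i)}$ and the shift $i$. Apply Prop. 2 on each coset of $i\mathbb Z$ in $\mathbb Z$. It shows that $\mathcal L^{(i)}(p)=0$, and that $\mathcal L^{(i)}\ge0$ on laws carried by these cosets.

For fixed masses on $u+i\mathbb Z$, the value of $\mathcal L^{(i)}$ is a convex combination of its values at the two integers adjacent to $u$, since $W^{(i)}$ is piecewise linear. So it is nonnegative on every coset, and then on $\mathcal P_1$ by the chain rule.

By (13), with $w=3W^{(1)}$, the law $p$ minimizes both $3I(Q,1)+\int w\,dQ$ and $2I(Q,2)+\int w\,dQ$ over $\mathcal P_1$. Translating $p$ and $w$ together makes $p$ centered. ■
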